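\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithmic,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\g{\gamma}
\def\e{\varepsilon}
\def\E{\mathbf{E}}
\def\PP{\mathbf{P}}
\def\X{\mathcal{X}}
\def\T{\mathcal{T}}
\def\one{\mathbf{1}}
\begin{document}

\title{\bf What Transition-Specific Learning Rates\\ Can Do for Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how fast tabular one-step
Q-learning can be made by a learning rate in $[0,1]$ that is computed
from the observed transitions, but not from the rewards or value
estimates. Suppose that the table starts at zero, state-action pairs
are sampled in sweeps, each pair has at most $B$ successors, and
rewards in $[0,1]$ are determined by the transition. For horizon $H$
and small accuracy $\e$, the best rule needs
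$H^3/\e^2+\min\{\sqrt B H^3/\e,\,H^4/\e^2\}$ sweeps in the worst case
over sufficiently large processes. One explicit rule with no free
parameter attains this, and so makes plain Q-learning minimax optimal
for $\e\le B^{-1/2}$. It stores two numbers per distinct transition
and, like the rule of Hutter and Legg, depends on the next state. This
dependence is essential: once $B$ exceeds a polylogarithm, every such
rule that fixes its rate before seeing the next state needs $H^4/\e^2$
sweeps. Finally, on any fixed process, sampled in sweeps or along an
irreducible trajectory, the last iterate of the new rule is
asymptotically equivalent to the maximum likelihood estimate.
\end{abstract}

\section{Introduction}\label{sec:intro}

Temporal difference methods learn by repeatedly moving an estimate
part of the way towards a noisy target. Consider a finite Markov
decision process with state-action pairs $x=(s,a)\in\X$, transition
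probabilities $P(y|x)$, rewards $r(x,y)\in[0,1]$, discount $\g<1$ and
\emph{horizon} $H:=1/(1-\g)$. Its optimal values satisfy
\[
 Q^*(x)=\sum_y P(y|x)\big(r(x,y)+\g V^*(y)\big),\qquad
 V^*(s):=\max_a Q^*(s,a).
\]
At time $t$ we try a pair $x_t$ and observe $y_t\sim P(\cdot|x_t)$.
Starting from $Q_0=0$, \emph{Q-learning} \cite{Wat89} changes one
entry of its table,
\begin{equation}\label{eq:Q}
 Q_t(x_t):=(1-\alpha_t)Q_{t-1}(x_t)
   +\alpha_t\big(r(x_t,y_t)+\g V_{t-1}(y_t)\big),
\end{equation}
where $V_t(s):=\max_aQ_t(s,a)$. With one action per state this is
TD(0). All that remains to be chosen is the \emph{learning rate}
$\alpha_t\in[0,1]$.

The usual choices waste data. Solving the empirical model gives
accuracy $\e$ from about $H^3/\e^2$ samples per pair, which is the
minimax rate \cite{AMK13,ZC26}. Li et al.\ \cite{LCC24} showed that
synchronous Q-learning with its standard schedules needs $H^4/\e^2$.
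This leaves open whether the fault lies with the schedules or with
Equation~\eqref{eq:Q} itself.

Hutter and Legg \cite{HL08} derived, from a weighted least squares
principle, a rate of an unusual kind. It is computed from visit counts
and depends on the state that the transition \emph{arrives at}. They
asked where it helps to give different transitions different rates.
We answer this for the update~\eqref{eq:Q} by optimising over all
rates of this kind.

A \emph{rule} chooses $\alpha_t$ as an arbitrary, possibly randomised,
function of $x_1,y_1,\dots,x_t,y_t$. It is \emph{state-specific} if it
does not use $y_t$. Rules do not see rewards or value estimates. This
keeps the question about learning rates, as a rate that saw the
targets could steer the table towards the output of another algorithm.
A \emph{sweep} updates every pair once, in a fixed order. Let
$n_{\rm all}$ be the least number of sweeps after which some rule has
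$\E\|Q_T-Q^*\|_\infty\le\e$ on every process with at most $X$ pairs
and at most $B$ successors per pair. Define $n_{\rm state}$ in the
same way for state-specific rules. Throughout, $c$, $C$ and $\e_0$ are
positive absolute constants, and the first two may change from line to
line.

\begin{theorem}\label{thm:main}
Let $H\ge2$, $B\ge2$, $\e\le\e_0$ and $X\ge(H/\e)^{20}$. Up to factors
polynomial in $\ln X$,
\[
 n_{\rm all}\asymp\frac{H^3}{\e^2}
   +\min\Big\{\frac{\sqrt B\,H^3}{\e},\,\frac{H^4}{\e^2}\Big\},
\]
and this is attained by Algorithm~\ref{alg}, which uses only $\g$.
If $B\ge C\ln^3(H/\e)$ then, up to such factors,
$n_{\rm state}\asymp H^4/\e^2$.
\end{theorem}

Thus for $C\ln^3(H/\e)\le B\le\e^{-2}$, looking at the next state
saves a full factor of $H$ and makes Q-learning minimax optimal. The
saving shrinks as $B$ grows and is gone at $B=H^2/\e^2$.

Earlier sample complexity bounds for Q-learning concern particular
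families of schedules \cite{EM03,LCC24,Pen26}. The minimax rate has
been reached by changing the update, through variance reduction
\cite{Wai19,CLZ26}, and asymptotic efficiency by averaging the
iterates under a regularity condition on the optimal policy
\cite{LYL23}. Those methods use less memory than ours, which keeps as
many counts as a model would, although it never plans with them. Small
backups \cite{vSS13} also combine stored counts with cheap updates,
and \cite{PDHS20} reweights batch TD updates to remove sampling error
in the actions. Rates that adapt to observed rewards or errors
\cite{GP06,RFP15} lie outside our lower bounds, as do updates with
eligibility traces, including that of \cite{HL08}.

In \emph{Section~\ref{sec:derive}} we derive the new rate. We bound
its error on an arbitrary process in \emph{Section~\ref{sec:any}}, and
compare it with maximum likelihood on a fixed process in
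\emph{Section~\ref{sec:fixed}}. In \emph{Section~\ref{sec:hard}} we
build a process that is hard for every rule and complete the proof of
Theorem~\ref{thm:main}. \emph{Section~\ref{sec:con}} lists what
remains open.

\section{Derivation}\label{sec:derive}

Fix a pair $x$, put $p:=P(\cdot|x)$, and number the visits to $x$ by
$k=1,2,\dots$. However the pairs are chosen, we may regard the
successors $y_1,y_2,\dots$ of these visits as drawn from $p$
independently in advance. Let $N_k(y)$ count the occurrences of $y$
among the first $k$.

As in \cite{HL08}, we fit the estimate to its targets by weighted
least squares. If the $j$th target has weight $\omega_j\ge0$, the
minimiser is the weighted mean, which obeys~\eqref{eq:Q} with rate
$\omega_k/\sum_{j\le k}\omega_j$. Let $W_k(y)$ be the total weight of
the visits up to $k$ that led to $y$.

The weights have two jobs. They must grow quickly, because old targets
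were formed from poor estimates. We therefore aim for a total weight
near
\[
 G_k:=k\exp(H\ln^3k),\qquad\text{and put}\quad
 g_k:=G_k-G_{k-1},\quad \bar G_k:=G_k/k,
\]
with $G_0=\bar G_0=0$. The sequence $G_k$ is convex, so $g_k$ and
$\bar G_k$ are nondecreasing, $\bar G_k\le g_k$, and
\begin{equation}\label{eq:eta}
 \eta_k:=g_k/G_k\le(1+3H\ln^2k)/k .
\end{equation}
The weights must also be shared among the successors in proportions
close to $p$. The choice $\omega_k=g_k$ does this badly, as it forgets
the old frequencies along with the old targets. Instead of adding to
the weight of the observed successor, we \emph{reset} it, much as a
replacing trace is reset \cite{SS96}. It receives the new weight $g_k$
together with its empirical share of the old weight $G_{k-1}$,
\begin{equation}\label{eq:rule}
 W_k(y_k):=g_k+\bar G_{k-1}N_{k-1}(y_k).
\end{equation}
Thus $\omega_k=\omega_k(y_k)$, where
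$\omega_k(y):=g_k+\bar G_{k-1}N_{k-1}(y)-W_{k-1}(y)$. This is
nonnegative by monotonicity, so the rate lies in $[0,1]$. The result
is Algorithm~\ref{alg}. Apart from the maximum over actions it takes a
constant number of operations per step. In practice the weights would
be stored as logarithms.

\begin{algorithm}[t]
\caption{Q-learning with reset weights}\label{alg}
\begin{algorithmic}
\STATE Initialise $Q(x)$, $N(x)$, $W(x)$, $N(x,y)$ and $W(x,y)$ to $0$
\FOR{each observed transition $(x,r,y)$}
 \STATE $N(x)\leftarrow N(x)+1$;\quad $k\leftarrow N(x)$
 \STATE $\omega\leftarrow g_k+\bar G_{k-1}N(x,y)-W(x,y)$
 \STATE $W(x,y)\leftarrow W(x,y)+\omega$;\quad $W(x)\leftarrow W(x)+\omega$
 \STATE $N(x,y)\leftarrow N(x,y)+1$;\quad $\alpha\leftarrow\omega/W(x)$
 \STATE $Q(x)\leftarrow Q(x)+\alpha\,\big(r+\g\max_aQ(y,a)-Q(x)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

To see what has been gained, let $\xi_k(y):=\one\{y_k=y\}-p_y$ and
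$U_k(y):=W_k(y)-p_yG_k$. Substituting
$N_{k-1}(y)=(k-1)p_y+\sum_{j<k}\xi_j(y)$ into $\omega_k(y)$ gives
\[
 U_k(y)=(1-p_y)U_{k-1}(y)+p_y\bar G_{k-1}\sum_{j<k}\xi_j(y)
        +\omega_k(y)\xi_k(y).
\]
Solving this recursion,
\begin{equation}\label{eq:mart}
 \frac{U_k(y)}{G_k}=\sum_{j\le k}\xi_j(y)
  \Big[A_j(y)+(1-p_y)^{k-j}\frac{\omega_j(y)}{G_k}\Big],
\end{equation}
where $A_j(y):=\sum_{i=j+1}^kp_y(1-p_y)^{k-i}\bar G_{i-1}/G_k$ is
deterministic and lies in $[0,1/k]$. The first term in the bracket
gives no more noise than an ordinary sample mean. The second is
forgotten as soon as $y$ is likely to have recurred, and so
contributes about $\eta_k$ for each successor rather than
$\sqrt{p_y\eta_k}$.

We make this precise with Freedman's inequality \cite{Fre75}: if a
martingale starts at $0$, has increments at most $b$, and has total
conditional variance at most $v$, then it ever exceeds
$\sqrt{2vL}+bL$ with probability at most $e^{-L}$. We also use that a
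binomial variable of mean $\nu$ exceeds $2\nu+L$ with probability at
most $e^{-L}$. Write $\|f\|_p^2:=\sum_yp_yf(y)^2$.

\begin{lemma}\label{lem:weights}
Fix three functions $f$ for each pair, let $1\le n\le T$ and
$0<\delta<1$, and put $L:=\ln(14|\X|^2T/\delta)$. With probability at
least $1-\delta$, for all pairs, all these $f$, and $n/4\le k\le T$,
\begin{equation}\label{eq:ab}
 \Big|\sum_y\Big(\frac{W_k(y)}{G_k}-p_y\Big)f(y)\Big|
 \le a\|f\|_p+b\|f\|_\infty ,
\end{equation}
where $(a,b)$ is either of
\[
 \big(C\sqrt{L/n},\ CL^4H\sqrt B/n\big)\quad\text{and}\quad
 \big(CL^3\sqrt{H/n},\ CL^4H/n\big).
\]
\end{lemma}

\begin{proof}
We first bound $\omega_k(y)$. If $y$ has not yet occurred it equals
$g_k$. If $y$ last occurred at visit $j=k-h$, then with
$N:=N_{k-1}(y)$,
\[
 \omega_k(y)=g_k-g_j+\bar G_{j-1}+N(\bar G_{k-1}-\bar G_{j-1})
 \le g_k\Big(1+\frac{hN}{k-1}\Big).
\]
Here we used $\bar G_{j-1}\le g_j$ and
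$\bar G_{k-1}-\bar G_{j-1}\le(G_{k-1}-G_{j-1})/(k-1)$. Outside two
events of probability at most $e^{-L}$ each, we have $hp_y\le L+1$ and
$N\le2(k-1)p_y+L$. As $h\le k-1$, this gives $\omega_k(y)\le6Lg_k$.

Truncate $\omega_j(y)$ at $6Lg_j$ in~\eqref{eq:mart}, multiply by
$f(y)$, and sum over $y$. The two terms in the bracket give two
martingales in $j$. The first has variance at most $\|f\|_p^2/k$ and
increments of size at most $2\|f\|_\infty/k$. The second has
increments of size at most $12L\eta_k\|f\|_\infty$ and variance at
most
\[
 36L^2\sum_yf(y)^2\sum_{j\le k}p_y(1-p_y)^{2(k-j)}\frac{g_j^2}{G_k^2}
 \le36L^2\min\big\{\eta_k^2B\|f\|_\infty^2,\ \eta_k\|f\|_p^2\big\}.
\]
Apply Freedman's inequality with both signs, and use
$\eta_k\le4HL^2/k$ from~\eqref{eq:eta}. In all we have excluded at
most $14|\X|^2T$ events.
\end{proof}

\section{An arbitrary Markov decision process}\label{sec:any}

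Let $\tilde p_t(y|x):=W(x,y)/W(x)$ be the shares at time $t$, and let
$\T_t$ be the Bellman operator that uses them in place of $P$,
\[
 (\T_tQ)(x):=\sum_y\tilde p_t(y|x)\big(r(x,y)+\g\max_aQ(y,a)\big).
\]
The algorithm applies $\T_t$ to delayed copies of its own table. The
delays are harmless if the weights double often enough.

\begin{lemma}\label{lem:compare}
Let $t_0<\dots<t_I=T$. Suppose that every $W(x)$ is positive at $t_0$
and at least doubles from each $t_{i-1}$ to $t_i$. If $Q^+\ge0$ and
$\T_tQ^+\le Q^+$ for $t_0\le t\le T$, then
$Q_T\le Q^++He^{-I/(4H)}$. If $Q^-\le H$ and $\T_tQ^-\ge Q^-$ for
these $t$, then $Q_T\ge Q^--He^{-I/(4H)}$.
\end{lemma}

\begin{proof}
Let $d_t:=\max_x(Q_t(x)-Q^+(x))_+\le H$ and $\varrho:=1+1/(3H)$. We
show by induction on $t$ that $d_t\le H\varrho^{-i}$ whenever
$t\ge t_i$. Since $Q_t(x)$ is the weighted mean of its targets and
$\T_tQ^+\le Q^+$, the difference $Q_t(x)-Q^+(x)$ is at most $\g$ times
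the weighted mean of $d_{u-1}$ over the update times $u\le t$ of $x$.
Let $j(u)$ be the least $j\ge0$ with $u>t_{i-j}$, or $i$ if there is
none. Then $d_{u-1}\le H\varrho^{j(u)-i}$, and the updates with
$j(u)\ge j\ge1$ carry at most a fraction $2^{1-j}$ of the weight.
Hence
\[
 d_t\le\g H\varrho^{-i}
  \Big(1+\sum_{j\ge1}(\varrho^j-\varrho^{j-1})2^{1-j}\Big)
 \le\g\Big(1+\frac1H\Big)H\varrho^{-i}\le H\varrho^{-i}.
\]
Finally $\varrho\ge e^{1/(4H)}$. The second claim is symmetric.
\end{proof}

Given a positive distribution $\mu$ on $\X$, call the visits
\emph{$(\mu,D)$-balanced} if, in every interval of at least $D$ steps
within $[1,T]$, each pair $x$ has frequency between $\mu(x)/2$ and
$2\mu(x)$. Sweeps are balanced with $\mu$ uniform and $D=|\X|$.

\begin{theorem}\label{thm:upper}
Fix $\mu$, $D$ and $T\ge40DH\ln T$. Put $n:=T\min_x\mu(x)$ and
$L:=\ln(14|\X|^2T/\delta)$. With probability at least $1-\delta$,
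either the visits are not $(\mu,D)$-balanced or Algorithm~\ref{alg}
satisfies
\[
 \|Q_T-Q^*\|_\infty\le C\min\Big\{
 \sqrt{\frac{H^3L}{n}}+\frac{L^4\sqrt B\,H^3}{n},\
 \frac{L^3H^2}{\sqrt n}\Big\}.
\]
\end{theorem}

\begin{proof}
Take the pair $(a,b)$ of Lemma~\ref{lem:weights} that minimises
$aH^{3/2}+bH^2$. The error never exceeds $H$, and
$L^4H^3/n\le L^3H^2/\sqrt n$ whenever the latter is at most $H$. It
therefore suffices to bound the error by $C(aH^{3/2}+bH^2)$. We may
assume that $a\sqrt H$ and $bH$ are below a small constant, and then
$n$ is above a large one.

Put $\theta:=a/\sqrt H\le1/(2H)$ and $\phi_\pm(v):=v\mp\theta v^2$.
Both functions are increasing and $2$-Lipschitz on $[0,H]$. For a pair
$x$ let $z(y):=r(x,y)+\g V^*(y)\in[0,H]$. Under $p$ it has mean
$Q^*(x)$ and variance $\sigma^2$, say. Apply Lemma~\ref{lem:weights}
to $f=1$ and to the two centred functions $\phi_\pm(z)-p\phi_\pm(z)$.
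For $t\ge T/2$ the pair has had $k\ge n/4$ visits, so
\begin{equation}\label{eq:good}
 \tfrac12\le W(x)/G_k\le\tfrac32,\qquad
 |(\tilde p_t-p)\phi_\pm(z)|\le4a\sigma+4bH .
\end{equation}

Let $I:=\lceil4H\ln n\rceil$,
$\ell:=D+\lceil3T/(H\ln^2(n/4))\rceil$ and $t_i:=T-(I-i)\ell$. Then
\begin{equation}\label{eq:window}
 T-t_0\le10DH\ln n+15T\ln n/\ln^2(n/4)\le T/2 .
\end{equation}
From $t_{i-1}$ to $t_i$ each visit count grows by a factor of at least
$1+\ell/(4T)$, so $\ln G_k$ grows by at least
$3H\ln^2(n/4)\,\ell/(5T)\ge9/5>\ln6$. By~\eqref{eq:good} the weights
double, and Lemma~\ref{lem:compare} applies with
$He^{-I/(4H)}\le H/n$.

It remains to find $Q^\pm$. We bend $Q^*$ slightly, so that Jensen's
inequality pays for the noise. This is a pointwise form of the total
variance argument of \cite{AMK13}; a related potential appears in
\cite{CLZ26}. Let
\[
 Q^\pm:=\phi_\pm(Q^*)\pm\kappa,\qquad
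 \kappa:=H\big(4a^2/\theta+4bH+2\theta H\big)=6aH^{3/2}+4bH^2 .
\]
Then $Q^+\ge0$ and $Q^-\le H$. As
$\g V^*(y)^2\ge(z-r)^2\ge z^2-2H$, we have
$r+\g\phi_+(V^*(y))\le\phi_+(z)+2\theta H$. Also
$p\phi_+(z)=\phi_+(Q^*(x))-\theta\sigma^2$. Hence by~\eqref{eq:good},
\[
 (\T_tQ^+)(x)\le\phi_+(Q^*(x))-\theta\sigma^2+4a\sigma+4bH
   +2\theta H+\g\kappa\le Q^+(x),
\]
because $4a\sigma-\theta\sigma^2\le4a^2/\theta$. Reversing the signs
gives $\T_tQ^-\ge Q^-$. Since $Q^+\le Q^*+\kappa$ and
$Q^-\ge Q^*-\kappa$, the error is at most $\kappa+H/n$.
\end{proof}

For the state-specific weights $\omega_k=g_k$, Freedman's inequality
gives~\eqref{eq:ab} directly with the second choice of $(a,b)$. The
same proof then yields the bound $CL^3H^2/\sqrt n$ for that rule, in
agreement with \cite{LCC24}.

\section{A fixed Markov decision process}\label{sec:fixed}

We now hold the process fixed and let $T$ grow. Let $\hat Q_T$ be the
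optimal value function of the empirical model built from the first $T$
transitions, that is, the maximum likelihood estimate.

\begin{theorem}\label{thm:eff}
Suppose that the pairs are visited in sweeps, or along one trajectory
of a fixed policy under which $(x_t)$ is an irreducible Markov chain
on $\X$. Then for Algorithm~\ref{alg},
\[
 \|Q_T-\hat Q_T\|_\infty=O_P\big((T\ln T)^{-1/2}\big).
\]
\end{theorem}

\begin{proof}
Constants may now depend on the process. By the exponential law of
large numbers for finite irreducible chains, with probability tending
to one the visits are balanced with $D=O(\ln T)$ and $\mu$ the
stationary distribution. With probability tending to one, each
possible successor of each pair also occurs in every stretch of
$O(\ln T)$ visits up to time $T$. Take $t_0,\dots,t_I$ as above, so
that $T-t_0=O(T/\ln T)$ by~\eqref{eq:window}. For the visit counts $k$
reached during $[t_0,T]$, Equations~\eqref{eq:eta}
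and~\eqref{eq:rule} give
\[
 W_k(y)/G_k=N_k(y)/k+O(\ln^3T/T).
\]
In particular the weights double as before. With probability tending
to one these $k$ lie in a deterministic interval of length
$O(T/\ln T)$ around $\mu(x)T$. By Kolmogorov's maximal inequality,
$N_k(y)/k$ varies by $O_P((T\ln T)^{-1/2})$ on that interval. The same
bound therefore holds for
\[
 \kappa:=H^2\max_{x,\ t_0\le t\le T}
 \|\tilde p_t(\cdot|x)-\hat P_T(\cdot|x)\|_1,
\]
where $\hat P_T$ is the empirical kernel. Now apply
Lemma~\ref{lem:compare} with $Q^\pm:=\hat Q_T\pm\kappa$.
\end{proof}

Thus $\sqrt T(Q_T-Q^*)$ has the same limit law as
$\sqrt T(\hat Q_T-Q^*)$. No averaging is used and the optimal policy
need not be unique. With one action per state, the last iterate of
TD(0) becomes asymptotically equivalent to tabular LSTD(0).

\section{A hard Markov decision process}\label{sec:hard}

In this section $T$ is the end of the $n$th sweep, $\Lambda:=H/\e$ and
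$L:=40\ln\Lambda$. The other auxiliary symbols of the previous
sections are free for reuse, and $\|\cdot\|$ is the Euclidean norm.

\begin{theorem}\label{thm:lower}
Let $\e\le\e_0$ and $H\ge CL^2$. In each case below there is a
transition kernel with at most $\Lambda^{20}$ pairs, two actions per
state and $B$ successors per pair, such that for every rule of the
stated kind some reward function gives $\E\|Q_T-Q^*\|_\infty>\e$.
\begin{enumerate}
\item[(a)] Arbitrary rules, $B\ge CL$, and
 $n\le cL^{-6}\min\{\sqrt BH^3/\e,\ H^4/\e^2\}$.
\item[(b)] State-specific rules, $B\ge CL^3$, and
 $n\le cL^{-6}H^4/\e^2$.
\end{enumerate}
The rule may depend on the kernel, on $n$ and on $\e$, and $Q_T$ may
be replaced by any fixed convex combination of $Q_1,\dots,Q_T$.
\end{theorem}

The idea is as follows. A rule that does not know the rewards must
carry values along almost every long path, and to do so in time it
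must often forget quickly. Quick forgetting leaves noise in the table,
which the maximum over actions turns into error. The device of a
random path in a complete graph is borrowed from Eppstein's lower
bound for non-adaptive Bellman--Ford relaxation \cite{Epp23}.

\paragraph{The process.}
There are $J=2^d\in[\Lambda^8,2\Lambda^8)$ \emph{vertices}. A start
state $o$ has a single action, which leads to vertex $1$. Each vertex
$v$ is the root of its own binary tree of depth $d$, whose edges are
deterministic actions. The ends of this tree are the \emph{gates}
$(v,v')$, one for each vertex $v'$. A gate has two actions. Each of
its two pairs leads to $v'$ with probability $1-q$, and to each of $m$
\emph{traps} of its own with probability $q/m$. Traps are absorbing
and have one action. We will choose $q$, $m$ and an integer $D\ge1$
later, so that
\[
 \Lambda^{-2}\le q\le1/(200H),\qquad m\le\Lambda^2,\qquad n\le\Lambda^4 .
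\]
There are then fewer than $\Lambda^{20}$ pairs.

The \emph{history} consists of all transitions and learning rates. Its
law does not depend on the rewards, so we may run~\eqref{eq:Q} for all
reward functions on the same history. An update of $x$ at time
$u\le t$ has weight
\[
 w_{u,t}:=\alpha_u\prod_{u<u'\le t,\ x_{u'}=x}(1-\alpha_{u'})
\]
in $Q_t(x)$. Sums over $u$ below range over these updates. For a gate
pair $x$ with traps $j=1,\dots,m$, the error in the weights of the
traps is the vector $M_t(x)$ with entries
\[
 M_t(x)_j:=\sum_uw_{u,t}\big(\one\{y_u=j\}-q/m\big).
\]
Call $x$ \emph{short} at time $t$ if the product of $1-\alpha_u$ over
its last $D$ updates (all of them, if there are fewer) is below $q/8$.
The older updates then weigh less than $q/8$ in total, and
$\sum_uw_{u,t}\ge1/2$.

\begin{lemma}[Short memory is noisy]\label{lem:noise}
With probability at least $0.99$, whenever a gate pair $x$ is short at
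a time $t$:
\begin{enumerate}
\item[(a)] $\|M_t(x)\|\ge q/(8\sqrt m)$, if $m\ge4L$ and $8qD\le m$;
\item[(b)] $\|M_t(x)\|\ge cq/\sqrt{m+qD}$, if $m\ge CL^3$ and the rule
is state-specific.
\end{enumerate}
\end{lemma}

\begin{proof}
Except with probability $2J^2ne^{-L}$, no $D$ consecutive updates of a
gate pair include more than $2qD+L$ transitions into traps. Assume
this, and write $M:=M_t(x)$.

(a) At least $m/2$ traps are missing from the last $D$ updates. Their
entries in $M$ sum to at most $q/8-q/4$. Now use Cauchy--Schwarz.

(b) Let $\lambda$ be the sum, and $s^2$ the sum of squares, of the
weights of the transitions into traps. We claim that $\|M\|\ge s/3$
for all $x$ and $t$, except with probability $16\Lambda^{25}e^{-L}$.
This suffices, because for a short pair
\[
 q/2-\sqrt m\,\|M\|\le\lambda\le q/8+s\sqrt{2qD+L}.
\]

To prove the claim, fix $x$ and number its updates $1,\dots,n$. Give
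update $k$ an independent uniform label $j_k$, which names the trap if
one is entered. Fix an index $k_0$ and an integer
$0\le b\le\lceil\log_2(100n)\rceil$. Put
$a_k:=2^{-b}w_{k,k}/w_{k_0,k}$ if $k\ge k_0$, $w_{k_0,k}>0$ and update
$k$ enters a trap. Put $a_k:=0$ otherwise, and also from the first $k$
at which $\sum a_k^2$ would exceed $1$. As the rule is state-specific,
$a_k$ is determined before $j_k$ is revealed. Let
$S_k:=\sum_{i\le k}a_i(e_{j_i}-\one/m)$. Then
\begin{equation}\label{eq:S}
 \|S_k\|^2-\|S_{k-1}\|^2=2a_kS_{k-1}(j_k)+(1-1/m)a_k^2 .
\end{equation}
By Freedman's inequality, all entries of all $S_k$ are at least
$-\vartheta$, where $\vartheta:=\sqrt{2L/m}+L/m$, except with
probability $me^{-L}$. The variables
\[
 -2a_kS_{k-1}(j_k)\,
 \one\{\|S_{k-1}\|\le1,\ \textstyle\min_jS_{k-1}(j)\ge-\vartheta\}
\]
are martingale differences, bounded above by $2\vartheta$, with total
variance at most $4/m$. Except with probability $ne^{-L}$, their sum
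over every interval is at most $\sqrt{8L/m}+2\vartheta L\le1/16$.
If the norm of $S$ has not exceeded $1$ up to $k$,
summing~\eqref{eq:S} gives
$\|S_k\|^2\ge(1-1/m)\sum_{i\le k}a_i^2-1/16$. Otherwise, summing from
the last index at which it did gives $\|S_k\|^2\ge1-2\vartheta-1/16$.
In both cases
\begin{equation}\label{eq:S2}
 \sum_{i\le k}a_i^2\ge0.249\quad\Longrightarrow\quad\|S_k\|\ge0.42 .
\end{equation}
A union bound over $x$, $k_0$ and $b$ gives the stated probability.

Now consider the weights after update $k$, with $s>0$. Let $k_0$ be
the first transition into a trap whose weight is at least $s/(100n)$.
Choose $b$ so that rescaling all weights by $2^{-b}/w_{k_0,k}$ puts
$s$ in $(1/2,1]$. Ratios of weights do not change with time, so the
rescaled trap weights from $k_0$ onwards are exactly the $a_i$. The
earlier ones sum to at most $0.01$. Hence~\eqref{eq:S2} applies, and
the projection of the rescaled $M$ orthogonal to $\one$ is within
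$0.01$ of $S_k$. This proves the claim.
\end{proof}

Put
\[
 K:=\Big\lfloor\frac{H}{200L}\Big\rfloor,\quad R:=\lceil8L\rceil,\quad
 K_0:=\Big\lfloor\frac K{4R}\Big\rfloor,\quad
 \tau:=\frac{2000\,\e}{K_0},\quad \rho:=\frac{24\tau}H .
\]
Since $H\ge CL^2$, the number $K_0$ is of order $H/L^2$.

\begin{lemma}[Noise causes error]\label{lem:core}
Suppose that $n\le K_0D$ and that, with probability at least $0.99$,
$\|M_t(x)\|\ge\rho$ whenever $x$ is short at $t$. Then for some reward
function the expected absolute error at $o$ exceeds $\e$.
\end{lemma}

\begin{proof}
Assume the contrary. All rewards below depend on the pair only.

\emph{Step 1: the backward walk.} Fix the history. A walker at the
\emph{node} $(s,t)$ chooses a pair $x=(s,a)$ and draws an update $u$
of $x$ with probability $w_{u,t}$. With the remaining probability it
is \emph{lost}. If it draws $u$, it is paid $r(x)$. It then
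\emph{stops} with probability $1-\g$, and otherwise moves to
$(y_u,u-1)$. Since
\[
 Q_t(x)=\sum_uw_{u,t}\big(r(x)+\g V_{u-1}(y_u)\big),
\]
$V_t(s)$ is the best expected total pay from $(s,t)$. Start the walk
at $(o,T)$, or at $(o,t)$ with $t$ drawn from the averaging weights.
Its optimal value $F(r)$ is the output at $o$. Under any strategy:
\begin{itemize}
\item the expected number of payments at a pair is $H$ times the
probability of stopping there;
\item the expected total pay is $F(r)$ minus the expected sum of the
\emph{regrets} $\Delta^r:=V_t(s)-Q_t(x)$ of the choices made.
\end{itemize}
In particular a trap $j$ has $V_t(j)=H\theta_t(j)r(j)$, where
$\theta_t(j)$ is the probability of not being lost from $(j,t)$. For a
gate pair let $\tilde M_t(x)$ be $M_t(x)$ with $\one\{y_u=j\}$
multiplied by $\theta_{u-1}(j)$, and let
$\chi_t(x):=\|M_t(x)-\tilde M_t(x)\|_1$. Then $\g\chi_t(x)$ is the
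probability that this choice leads into a trap in which the walk is
lost. Put $\chi:=0$ for the other pairs.

\emph{Step 2: the rewards.} Let $r^0$ equal $1/2$ everywhere. Let
$r^-$ equal $0$ on traps and $1/2$ elsewhere. Given a sign
$\zeta_{xj}$ for each trap, let $r^\zeta$ equal $(1+\zeta_{xj})/2$ on
trap $j$ of $x$, equal
$\frac12-\frac{\g qH}{2m}\sum_j\zeta_{xj}$ on the gate pair $x$, and
equal $1/2$ elsewhere. Under $r^0$ and $r^\zeta$ we have $Q^*=H/2$
outside the traps. Under $r^-$ we have $Q^*(o)\ge\frac H2(1-Hq)$. In
all three cases every policy is optimal, for $r^-$ by symmetry.

For such an $r$ and a deterministic policy $\pi$, let $r_\pi$ be $r$
with a penalty of $1/4$ on each pair that $\pi$ does not choose. These
rewards lie in $[0,1]$, and $Q^*(o)$ is unchanged. Hence
$\Gamma:=F(r)-F(r_\pi)$ has mean at most $2\e$. If $\sigma$ is an
optimal strategy for $r_\pi$, then
\begin{equation}\label{eq:gap}
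 \Gamma=\E^\sigma\Big[\sum\Delta^r
   +\tfrac14\,\#\{\text{penalties paid}\}\Big].
\end{equation}
Here $\E^\sigma$ is conditional on the history. We couple the walks of
$\sigma$ and $\pi$ until their first different choice.

\emph{Step 3: a random walker survives.} Take $r=r^-$. If the walk of
$\sigma$ is not lost, enters no trap and pays no penalty, then it
follows $\pi$ throughout. Also
$F(r^-_\pi)\le\frac H2(1-\PP^\sigma(\text{lost or trapped}))$. So, on
average over the history, the walk of any $\pi$ is lost or trapped
with probability at most $Hq+2\e/H+8\e\le0.01$.

The \emph{random walker} chooses by fair coins, and is cut off after
$1+(K+1)(d+1)\le H/100$ steps. Its coins, tossed in advance, specify a
route through gates $(v_{l-1},v_l)$, $0\le l\le K$, where $v_{-1}=1$
and $v_0,\dots,v_K$ are independent and uniform. It can be coupled
with the walk of a uniformly random $\pi$ unless a vertex repeats,
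which has probability at most $(K+2)^2/J\le\e$. It is therefore lost
or trapped with probability at most $0.02$, and it stops with
probability at most $0.01$.

Call a node \emph{weak} if one of its pairs has $\sum_uw_{u,t}<1/2$.
At such a node the random walker is lost with probability at least
$1/4$, so it meets one with probability at most $0.08$. Altogether it
completes its route without meeting a weak node with probability at
least $0.89$.

\emph{Step 4: its cost is small.} Draw $\zeta$ uniformly,
independently of everything else. Let the \emph{cost} of a choice be
$\Delta^{r^\zeta}+\g H\chi/2$, and let $Y$ be the total cost before
the first weak node. We claim that for the random walker,
\begin{equation}\label{eq:cost}
 \E\min\{Y,1\}\le36\e .
\end{equation}
If $\sigma$ first departs from $\pi$ at a node that is not weak, it
pays a penalty with probability at least $1/2$. By~\eqref{eq:gap} such
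a departure has probability at most $8\Gamma$. Thus any sum $Y'$ of
nonnegative costs before the first weak node satisfies
$\E^\pi\min\{Y',1\}\le\E^\sigma Y'+8\Gamma$. For the regrets take
$r=r^\zeta$, so that $\E^\sigma Y'\le\Gamma$. For the terms
$\g H\chi/2$ take $r=r^0$, so that
\[
 \E^\sigma Y'\le\tfrac H2\PP^\sigma(\text{lost})\le H/2-F(r^0_\pi).
\]
The two bounds have means at most $18\e$ and $17\e$. Passing from a
random $\pi$ to the random walker adds at most $\e$.

\emph{Step 5: it meets many short pairs.} Call a gate node short if
one of its two pairs is short. Divide time into at most $K_0$ blocks
of at most $D$ sweeps. Call an update of $x$ \emph{early} if the rates
of $x$ in its block, up to and including this one, sum to at most $L$.
If $x$ is not short at $t$, then all its updates up to $t$ in the
block of $t$ are early, because $\ln(8/q)\le L$.

From the gate visits $l=1,\dots,K$ form $2K_0$ disjoint groups of $2R$
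consecutive visits. Fix a group and a block. Consider the event that
all visits of the group are made, none is short, and all their times
and drawn updates lie in the block. The pairs
$x^{(1)},\dots,x^{(R)}$ that the route uses at the even visits of the
group are independent, identically distributed, and independent of the
history. Since $w_{u,t}\le\alpha_u$, the event has probability at most
\[
 \E\sum_{u_1>\dots>u_R}\ \prod_{i=1}^R\alpha_{u_i}
 \le\frac{L^R}{R!}\le e^{-R},
\]
where $u_i$ ranges over the early updates of $x^{(i)}$ in the block.
Indeed, the sum without the ordering is at most $L^R$, and the $R!$
orderings have equal expectations. So with probability at least $0.99$
the event occurs for no group and no block. Time decreases along the
walk, so fewer than $K_0$ groups meet more than one block. A completed
route then contains at least $K_0$ short nodes.

\emph{Step 6: little of the noise at a gate returns to it.} For a pair
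$x$ at the gate $(v,v')$, let $\zeta^x$ be $\zeta$ with the signs of
$x$ reversed. With superscripts indicating the reward, put
\[
 I_x:=\max_t\big|V^{\zeta}_t(v')-V^{\zeta^x}_t(v')\big| .
\]
The difference inside is at most the expected number of payments at
$x$ and its traps, under a strategy from $(v',t)$ that is optimal for
$r^\zeta$. These numbers sum over $x$ to at most $H$. The difference
has a symmetric law, so its mean absolute values sum over $x$ to at
most $2H$. As $V_t(v')$ starts at zero and changes at only $2n$ times,
$\sum_x\E_\zeta I_x\le4nH$, summed over the pairs leading to $v'$.

Call $x$ \emph{exposed} if $\E_\zeta I_x>\tau/32$. At most
$128nH/\tau$ exposed pairs lead to any one vertex. Hence the gates
$l=1,\dots,K$ of the route contain an exposed pair with probability at
most $128nHK/(\tau J)\le0.01$.

\emph{Step 7: its cost is large.} On histories that satisfy the
hypothesis of the lemma, \emph{mark} the first $K_0$ short nodes that
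have no exposed pair and come before the first weak node. By Steps 3,
5 and 6 the expected number of marked nodes is at least $0.86K_0$.
Whether a node is marked is known on arrival and does not involve
$\zeta$. We show that, given the history and the walk so far, a marked
node costs at least $\tau$ with probability at least $1/32$.

Let $x$ be a short pair at the node and $x'$ the other pair. Note that
$\g H\rho\ge12\tau$. If $\chi_t(x)\ge\rho/2$, then choosing $x$ costs
at least $3\tau$. Otherwise $\|\tilde M_t(x)\|\ge\rho/2$. Let
$Z(\zeta):=Q^\zeta_t(x)-Q^\zeta_t(x')$. By the definition of
$r^\zeta$,
\[
 \big|Z(\zeta)-Z(\zeta^x)-\g H\langle\zeta_x,\tilde M_t(x)\rangle\big|
 \le2I_x .
\]
The fourth moment of a weighted sum of random signs is at most three
times its squared variance. By the Paley--Zygmund inequality,
$\g H|\langle\zeta_x,\tilde M_t(x)\rangle|\ge3\tau$ with probability
at least $3/16$. By Markov's inequality, $2I_x>\tau$ with probability
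at most $1/16$. So $|Z(\zeta)-Z(\zeta^x)|\ge2\tau$ with probability at
least $1/8$, and as $\zeta$ and $\zeta^x$ have the same law,
$|Z(\zeta)|\ge\tau$ with probability at least $1/16$. The coin selects
the lower of the two entries with probability $1/2$, and the regret is
then $|Z(\zeta)|$.

Since $\tau K_0\le1$, it follows that
$\E\min\{Y,1\}\ge0.86\,K_0\tau/32>53\e$. This
contradicts~\eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We choose the parameters so that Lemma~\ref{lem:noise} supplies the
hypothesis of Lemma~\ref{lem:core}. Let $c_1$ be a small constant.
Recall that $\rho$ is of order $\e/(HK_0)$. Also $K_0/\e$ is of order
$\Lambda/L^2$, which exceeds any fixed power of $L$ once $\e_0$ is
small.

(a) Take $m:=\min\{B-1,\lfloor c_1K_0^2/\e^2\rfloor\}$,
$q:=8\rho\sqrt m$ and $D:=\lfloor m/(8q)\rfloor$. Then $m\ge4L$,
$\Lambda^{-2}\le q\le1/(200H)$, and Lemma~\ref{lem:noise}(a) gives
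$\|M\|\ge\rho$. The product $K_0D$ is of order $\sqrt m\,HK_0^2/\e$.

(b) Take $m:=\lceil CL^3\rceil$ as required by
Lemma~\ref{lem:noise}(b), $q:=1/(200H)$ and
$D:=\lfloor c_1q/\rho^2\rfloor$. Then $qD\ge m$, so
$\|M\|\ge c\sqrt{q/D}\ge\rho$. The product $K_0D$ is of order
$HK_0^3/\e^2$.

In both cases $K_0D\le\Lambda^4$, and substituting $K_0\ge cH/L^2$
gives the stated range of $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorem~\ref{thm:upper} and the remark
after its proof, with $\delta=\e/(2H)$.

The lower bound $cH^3/\e^2$ holds for every estimator, by the standard
two-state example \cite{AMK13}. A state pays $1$ and persists with
probability $p$, and otherwise falls into an absorbing state that pays
nothing. Its value $1/(1-\g p)$ changes by at least $8\e$ between
$p=\g$ and $p=\g+64\e/H^2$. The relative entropy per sample is at most
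$C\e^2/H^3$, so by Pinsker's inequality the two cases cannot be told
apart with error probability $1/4$ from fewer than $cH^3/\e^2$
samples.

The remaining lower bounds are Theorem~\ref{thm:lower}. If its
condition $H\ge CL^2$ fails, or $B\ge CL$ fails in case~(a), the
claimed bound is within a polylogarithmic factor of $H^3/\e^2$.
\end{proof}

\section{Conclusions}\label{sec:con}

Among learning rates that do not look at rewards or values, we have
found one that is optimal for tabular Q-learning under sweeps, in the
worst case and up to logarithmic factors. The benefit of a
transition-specific rate has a simple description. It lets the table
forget old targets while remembering how often each successor has
occurred. On our hard process a state-specific rate cannot separate
these two things, and when successors are numerous enough no rate can.

Several questions remain. We have not optimised the constants or the
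logarithms, and we have not tested the rule experimentally. The lower
bounds assume sweeps and a zero initial table, and they use a process
whose size is polynomial in $H/\e$. It would be good to know the best
rule for very small processes, and how much memory an optimal rule
must have. It would also be interesting to allow eligibility traces,
as in \cite{HL08}, and to see whether reset weights improve the regret
of optimistic Q-learning.

\end{document}
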